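# Pivotal agents in the graphon mean field game of mutual holding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Deng and Xiang showed that the bang-bang feedback of the graphon mutual holding game is an approximate Nash equilibrium, with an error that vanishes on average over the agents. We determine how far this can be improved, for that feedback and for networks sampled from a continuous graphon.

Our examples allow any positive graphon that is strictly increasing in each variable, and any concave, non-affine, non-decreasing Lipschitz utility. For every $k_N=o(N)$ we construct a smooth drift for which $k_N$ agents gain a fixed amount by deviating. Thus the averaged error has no rate, and the maximal error need not vanish.

If the level sets of the drift in the state variable are negligible, the number of such agents stays bounded. It need not be zero: one agent can decide which of two equilibria the whole population follows. If moreover the population concentrates on $M$ flows and marginal utility is bounded away from zero, any fixed number of errors sum asymptotically to at most $C\log M$. Already for $M=2$, no decay beyond summability holds.

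## 1 Introduction

We consider the equity cross-holding model of Djete and Touzi [5], in which each agent holds shares of her competitors and maximizes the expected utility of her terminal value. At the mean field equilibrium, a competitor is held exactly when her drift is non-negative, and being held halves her volatility. Defaults were added in [4]. Cui, Deng and Xiang [3] let the agents interact through a continuous graphon. They evaluate the equilibrium feedback at the empirical measure of the $N$-agent game, and obtain
$$\frac1N\sum_{i=1}^N\epsilon^{i,N}\longrightarrow0,\tag{1.1}$$
where $\epsilon^{i,N}$ is the largest gain of agent $i$ from a unilateral deviation.

For exchangeable agents, (1.1) controls every agent. On a graphon it only says that $o(N)$ agents have a substantial gain, as Lacker and Soret point out in their own setting [10, Remark 3.8]. Uniform estimates are known for some graphon games without interaction in the dynamics [10], and for symmetric games with Lipschitz interaction [6]. In the negative direction, Nutz and Zhang [11] showed that a discontinuous rank-based reward can destroy the approximate Nash property. In the mutual holding game all data are Lipschitz, and each agent has weight at most $1/N$ in each neighborhood. One might therefore expect (1.1) to hold for every agent, with a rate when the data are smooth.

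Our contribution has two parts. First, both expectations are false. For a positive, strictly increasing graphon and a concave non-affine utility, every count $k_N=o(N)$ is attained with a smooth drift and a unique limit (Theorem 2.5). A second example has a drift that is strictly monotone in the state, except at one instant. There, one agent can buy losing assets on purpose, switch the whole economy from no holding to full holding, and profit from the resulting diversification (Theorem 2.6).

Second, we prove matching upper bounds when the level sets of the drift in the state variable are negligible (Theorem 2.7). The count $o(N)$ then improves to $O(1)$, without any uniqueness assumption. If the population concentrates on finitely many flows and marginal utility is bounded away from zero, the surviving errors are summable. By Theorem 2.6, summability is optimal.

The principle that few players can be pivotal is due to Fudenberg, Levine and Pesendorfer [7] and to Al-Najjar and Smorodinsky [1]. Lacker [9] showed that a typical closed-loop deviator cannot move the empirical measure, and noted that a particular one might. Our upper bound combines this principle with the classical relation between entropy and information drift [2]. The new step is an estimate of the gain that is linear in the agent's share of the entropy, valid for a discontinuous volatility.

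Section 2 describes the game and states the results. Section 3 constructs the examples, and Section 4 proves the upper bounds.

### 1.1 Notations

**Measures.** Let $I=[0,1]$, and let $\mathcal M$ be the space of finite positive measures on $\mathbb R$ with the weak topology. We write $|m|$ for the mass of $m$, and $\bar m=m/|m|$, with $\bar0=\delta_0$. The symbols $\mathcal M^2$ and $\mathcal P^2$ denote finite measures and probability measures with a second moment.

**Metrics.** $\mathcal W_p$ is the Wasserstein distance. With $T_s(x)=sx$, the metric on $\mathcal M^2$ used in [3] is
$$\mathcal{WOP}_2^2(m,m')=(|m|-|m'|)^2+\mathcal W_2^2(T_{|m|}\#\bar m,\,T_{|m'|}\#\bar m').$$
A *flow* is an element of $C([0,T];\mathcal P^2(I\times\mathbb R))$. We set $\mathbf d(\mu,\nu)=\sup_t\mathcal W_2(\mu_t,\nu_t)$.

**Graphons.** A graphon is a symmetric function $G:I^2\to[0,1]$, and $[G\mu](u)=\int_IG(u,v)\mu(dv,\cdot)$. The intervals $I^N_1,\dots,I^N_N$ partition $I$ into $N$ equal consecutive pieces.

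**Smoothness.** A function of $(t,x,m)$ is *smooth* if it has bounded derivatives of all orders. This includes the linear functional derivatives in $m$ and their derivatives in the additional space variables.

## 2 Main results

### 2.1 Problem formulation

The model is that of [3], with the sampling kernel.

#### 2.1.1 N-agent game

Fix labels $u^i=u^{i,N}\in I^N_i$ for all $i$ and $N$, and put
$$m^{i,N}(\mathbf x)=\frac1N\sum_jG(u^i,u^j)\delta_{x^j},\qquad \mu^N_t=\frac1N\sum_j\delta_{(u^j,X^j_t)}.$$
Write $(b^i_t,\sigma^i_t)=(b,\sigma)(t,X^i_t,m^{i,N}(\mathbf X_t))$. For a predictable matrix $\Gamma=(\gamma^{ij})$ with entries in $[0,1]$, the values satisfy
$$dX^i_t=\frac1N\sum_j\gamma^{ij}_tdX^j_t-\frac1N\sum_j\gamma^{ji}_tdX^i_t+b^i_tdt+\sigma^i_tdW^i_t.\tag{2.1}$$
Solving this linear system gives $d\mathbf X_t=\mathbf B(t,\Gamma_t,\mathbf X_t)dt+\mathbf\Sigma(t,\Gamma_t,\mathbf X_t)d\mathbf W_t$. The utility function is $g$.

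**Assumption 2.1** (in force throughout). The graphon $G$ is continuous. The coefficients $b,\sigma$ are bounded, continuous, and Lipschitz in $(x,m)$ for $\mathcal{WOP}_2$, uniformly in $t$, and $\inf\sigma>0$. The function $g$ is non-decreasing and Lipschitz. The $X^i_0$ are independent with laws $\mu_{u^i,0}$, and $\sup_u\int|x|^p\mu_{u,0}(dx)<\infty$ for some $p>2$.

#### 2.1.2 Equilibrium dynamics

Let $c(t,\mu)\ge0$ be the unique solution of $c=\frac12\int(c+b(t,x,[G\mu](u)))^+\mu(du,dx)$. With $b,\sigma$ evaluated at $(t,x,[G\mu](u))$, define the following functions of $(t,u,x,\mu)$:
$$\pi=\mathbf 1_{\{b+c\ge0\}},\qquad B=\frac{b+c}{1+\pi},\qquad\Sigma=\frac{\sigma}{1+\pi}.$$
The equilibrium equation is
$$dX_t=B(t,U,X_t,\mu_t)dt+\Sigma(t,U,X_t,\mu_t)dW_t,\qquad\mu_t=\mathcal L(U,X_t),\tag{2.2}$$
with $(U,X_0)\sim du\,\mu_{u,0}(dx)$.

The profile $\Pi$ of [3] is $\gamma^{ij}_t=\pi^j_t:=\pi(t,u^j,X^j_t,\mu^N_t)$. Under it, (2.1) becomes $dX^i_t=B^i_tdt+\sum_j\Sigma^{ij}_tdW^j_t$, where
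$$B^i_t=B(t,u^i,X^i_t,\mu^N_t),\qquad\Sigma^{ij}_t=\frac1{1+\pi^i_t}\Big(\sigma^i_t\mathbf 1_{i=j}+\frac{\pi^j_t\sigma^j_t}{2N-\sum_k\pi^k_t}\Big).\tag{2.3}$$
From now on $\mathbf X$ is any weak solution of this system, on a filtered space satisfying the usual conditions.

#### 2.1.3 Deviating agent

Let agent $i$ replace row $i$ of $\Pi$ by a predictable $[0,1]^N$-valued process $\beta$, and call the new matrix $\Gamma$. Set
$$\psi_t=\frac{\mathbf B^i(t,\Gamma_t,\mathbf X_t)-B^i_t}{\mathbf\Sigma^{ii}(t,\Gamma_t,\mathbf X_t)},\qquad dZ_t=Z_t\psi_tdW^i_t,\quad Z_0=1,\qquad d\mathbb Q=Z_Td\mathbb P.$$
Replacing $W^i$ by $\widehat W=W^i-\int_0^\cdot\psi_tdt$ gives a $\mathbb Q$-Brownian motion. Let $\widetilde{\mathbf X}$ solve (2.1) with this noise, the matrix $\Gamma$, and initial value $\mathbf X_0$. The Nash error of [3] is
$$\epsilon^{i,N}=\sup_\beta\mathbb E^{\mathbb Q}[g(\widetilde X^i_T)]-\mathbb E[g(X^i_T)].$$

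**Assumption 2.2.** There is a Lebesgue-null set $\mathcal N\subset[0,T]$ such that, for all $t\notin\mathcal N$ and $\theta\ge0$, the indicated condition holds:

- **(A)** for every $\mu\in\mathcal P^2(I\times\mathbb R)$, the set $\{(u,x):b(t,x,[G\mu](u))+\theta=0\}$ is Lebesgue-null;
- **(B)** for every $m\in\mathcal M^2$, the set $\{x:b(t,x,m)+\theta=0\}$ is Lebesgue-null.

Condition (B) implies (A), and (A) implies [3, Assumption 2.3(ii)]. Condition (B) is essentially the criterion of [5, Remark 4.2].

**Remark 2.3.** In [3] the exceptional times may depend on the measure. Read literally, this is too weak. Take $G\equiv\sigma\equiv1$, $X_0=0$ and $b=-\min\{1,|s(m)-\sqrt t|\}$, where $s(m)$ is the standard deviation of $T_{|m|}\#\bar m$. For each $m$ we have $b<0$ a.e., as in [3, Assumption 2.3(i)].

For a solution of (2.2), the function $v(t)=\operatorname{Var}(X_t)-t$ would satisfy $v(0)=0$ and $v'=-\frac34\mathbf 1_{\{v=0\}}$. Since $v'=0$ a.e. on $\{v=0\}$, that set is null. Hence $v\equiv0$, a contradiction. See [12] for related examples. Our lower bounds satisfy Assumption 2.2 and do not use this effect.

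### 2.2 Lower bounds

**Assumption 2.4.** The graphon $G$ is positive and strictly increasing in each variable, $\sigma\equiv1$, and
$$\Delta:=\mathbb E[g(W_T/2)]-\mathbb E[g(W_T)]>0.$$

One may take $G(u,v)=(1+u)(1+v)/4$. By Jensen's inequality, $\Delta>0$ for every concave non-affine $g$ and every $T>0$.

**Theorem 2.5.** *Let Assumption 2.4 hold, let $X^i_0=0$, and let $k_N=o(N)$ be positive integers. There is a smooth drift satisfying Assumption 2.1 and (A) such that (2.2) has a unique solution in law and, for all large $N$,*
$$\#\{i:\epsilon^{i,N}\ge\Delta/2\}\ge k_N.$$
*In particular, $\max_i\epsilon^{i,N}$ does not vanish, and the convergence (1.1) can be arbitrarily slow.*

**Theorem 2.6.** *Let Assumption 2.4 hold, and let the $e^{-X^i_0}$ be standard exponential variables. Let $(w_j)_{j\ge1}$ be non-negative, with $w_1>0$ and $\sum_jw_j=1$. There are $\tau\in(0,T)$ and a smooth drift satisfying Assumption 2.1, with $\partial_xb<0$ whenever $t\ne\tau$, such that (B) and the following hold.*

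*(i) Equation (2.2) has distinct solution flows $\nu^+$ and $\nu^-$. After time $\tau$, everybody is held in $\nu^+$ and nobody is held in $\nu^-$. There are random signs $\xi_N$, with a fixed non-degenerate law, such that $\mathbf d(\mu^N,\nu^{\xi_N})\to0$ in probability. If $w_1=1$, then $\xi_N=+$ exactly when $X^1_\tau<0$.*

*(ii) For a constant $c_0>0$ depending only on $g$ and $T$,*
$$\liminf_{N\to\infty}\epsilon^{2j-1,N}\ge c_0w_j\qquad\text{for every }j\ge1.$$

### 2.3 Matching upper bounds

**Theorem 2.7.** *(i) Under (A), the convergence (1.1) holds.*

*(ii) Under (B), $\sup_N\#\{i:\epsilon^{i,N}>\delta\}<\infty$ for every $\delta>0$.*

*(iii) Assume (B), and suppose that $\min_{\ell\le M}\mathbf d(\mu^N,\nu^\ell)\to0$ in probability for some deterministic flows $\nu^1,\dots,\nu^M$. If $M=1$, then $\max_i\epsilon^{i,N}\to0$. For any $M$, if $g'\ge g_0>0$ a.e., then*
$$\limsup_{N\to\infty}\ \max_{|S|\le k}\ \sum_{i\in S}\epsilon^{i,N}\le C\log M\qquad\text{for every }k\ge1.$$
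*Here $C$ depends only on $T$, $g_0$, $\|g'\|_\infty$, $\|b\|_\infty$, $\|\partial_xb\|_\infty$ and the bounds on $\sigma$.*

Part (i) is the conclusion of [3, Theorem 2.8(ii)], which our estimate recovers. Theorem 2.5 shows that it is optimal.

**Remark 2.8.** For $g(x)=x-\frac12\sqrt{1+x^2}$, both Theorem 2.6 and part (iii) apply, with $M=2$. Part (iii) gives $\sum_i\liminf_N\epsilon^{i,N}<\infty$, and Theorem 2.6 shows that no faster decay holds in general. In particular, the $k$-th largest error is $O(1/k)$ in the limit $N\to\infty$, and the exponent $1$ is sharp.

**Remark 2.9.** The lower bounds concern the profile $\Pi$, not all profiles. The drifts depend on $G$, on the labels, and on $(k_N)$ or $(w_j)$. They are nonlinear in $m$, and we do not treat the question for pairwise drifts $\int k(t,x,y)m(dy)$. We also do not claim that the growth $\log M$ is optimal.

## 3 Construction of the examples

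### 3.1 Technical lemmas

Estimates are understood for large $N$. The first three lemmas do not use Assumption 2.4.

**Lemma 3.1.** *The map $(u,\mu)\mapsto[G\mu](u)$ is continuous from $I\times\mathcal P^2(I\times\mathbb R)$ to $(\mathcal M^2,\mathcal{WOP}_2)$. Where its mass is positive, its normalization is $\mathcal W_2$-continuous. The function $c$ is continuous.*

*Proof.* Compare [3, Lemma 3.2]. Let $(u_n,\mu_n)\to(u,\mu)$ and $m_n=[G\mu_n](u_n)$. Then $\langle f,m_n\rangle\to\langle f,[G\mu](u)\rangle$ for every continuous $f$ of quadratic growth. If the limiting mass is positive, $\bar m_n$ therefore converges in $\mathcal W_2$. Otherwise, $\mathcal{WOP}_2^2(m_n,0)=|m_n|^2+|m_n|\langle x^2,m_n\rangle\to0$. Finally, $c$ is the fixed point of a $\frac12$-contraction that depends continuously on $(t,\mu)$. ∎

The next lemma is a version of [3, Lemmas 4.1 and 4.2].

**Lemma 3.2.** *Uniformly in $i$ and $\beta$,*
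$$\psi_t=\frac1{N\sigma^i_t}\sum_j(\beta^j_t-\pi^j_t)B^j_t+O(1/N),\qquad\mathbb E^{\mathbb Q}[g(\widetilde X^i_T)]=\mathbb E^{\mathbb Q}[g(X^i_T)]+O(N^{-1/2}).$$
*Moreover, $-C\le\psi\le C/N$ and $\mathbb E[Z_T^2]\le C$, where $C$ depends only on $T$ and the bounds on $b,\sigma$.*

*Proof.* The linear operator in (2.1) is
$$(\mathsf L_\Gamma y)_k=\Big(1+\frac1N\sum_j\gamma^{jk}\Big)y_k-\frac1N\sum_j\gamma^{kj}y_j.$$
If $\mathsf L_\Gamma y=z$, the triangle inequality and a summation over $k$ give $\|y\|_1\le\|z\|_1$. Since $\Gamma$ and $\Pi$ differ in one row, it follows that
$$y_k=\frac{z_k}{1+\pi^k}+O(\|z\|_1/N).\tag{3.1}$$
Hence $\mathbf\Sigma^{kj}(t,\Gamma_t,\mathbf X_t)=\Sigma^{kj}_t+O(1/N)$.

The vector $y=\mathbf B(t,\Gamma_t,\mathbf X_t)-(B^k_t)_k$ corresponds to
$$z_k=\frac1N(\pi^k-\beta^k)B^k+\mathbf 1_{k=i}\frac1N\sum_j(\beta^j-\pi^j)B^j.$$
By (3.1), this gives the formula for $\psi$, and $y_k=O(1/N)$ for $k\ne i$. The bounds on $\psi$ and $Z$ follow, because $(\beta^j-\pi^j)B^j\le0$.

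Now write the equation for $\widetilde{\mathbf X}$ under $\mathbb P$ and evaluate its coefficients at $\mathbf X_t$. Each drift differs from that in (2.3) by $O(1/N)$. Each diffusion row differs by $O(N^{-1/2})$ in Euclidean norm. By (3.1), the coefficients of row $k$ are Lipschitz for $|x^k-y^k|+(\frac1N\sum_j|x^j-y^j|^2)^{1/2}$. Gronwall's lemma gives $\max_k\mathbb E|\widetilde X^k_T-X^k_T|^2=O(1/N)$. The Cauchy–Schwarz inequality completes the proof. ∎

In particular, events of vanishing $\mathbb P$-probability have vanishing $\mathbb Q$-probability, uniformly in the deviation.

**Lemma 3.3** (Krylov's estimate, see [8, Lemma 4.1]). *Let $Y$ be a real Itô process with drift $\mathsf b_t$, such that $0<\underline a\le d\langle Y\rangle_t/dt\le\overline a$. For every Borel $F\ge0$,*
$$\mathbb E\int_0^TF(t,Y_t)dt\le C(T,\underline a,\overline a)\Big(1+\mathbb E\int_0^T|\mathsf b_t|dt\Big)\|F\|_{L^2([0,T]\times\mathbb R)}.$$

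Both examples rest on two observations. A neighborhood measure reveals the labelled configuration, and the feedback reacts to the sign of a drift however small that drift is. Let
$$\mathcal D_N=\{\mathbf x\in\mathbb R^N:|x^j-x^l|\ge N^{-6}\text{ for all }j\ne l\}.$$
For $\mathcal R\subset[0,T]\times\mathcal D_N$, put $\mathcal R[i]=\{(t,m^{i,N}(\mathbf x)):(t,\mathbf x)\in\mathcal R\}$.

**Lemma 3.4.** *Let Assumption 2.4 hold.*

*(a) We have $\mathbb E\int_0^T\mathbf 1_{\{\mathbf X_t\notin\mathcal D_N\}}dt\le C/N$.*

*(b) The map $(N,i,\mathbf x)\mapsto m^{i,N}(\mathbf x)$, with $\mathbf x\in\mathcal D_N$, is injective.*

*(c) If $\mathcal R$ is closed, then $\mathcal R[i]$ is closed in $[0,T]\times\mathcal M$.*

*Proof.* For (a), apply Lemma 3.3 to $X^j-X^l$. Each of the fewer than $N^2$ pairs contributes $O(N^{-3})$. For (b), the number of atoms determines $N$, the mass determines $i$, and the order of the weights determines $\mathbf x$. For (c), a weakly convergent sequence is tight. Since the weights are positive, the corresponding configurations are bounded and have a convergent subsequence. ∎

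Call a function *cylindrical* if it has the form $F(t,|m|,\langle f_1,m\rangle,\dots,\langle f_k,m\rangle)$, with $F\in C_b^\infty$ and $f_j\in C_c^\infty$.

**Lemma 3.5.** *(a) A series $\sum_na_n\chi_n$ of cylindrical functions is smooth and $\mathcal{WOP}_2$-Lipschitz whenever the $a_n>0$ are small enough.*

*(b) Every closed subset of $[0,T]\times\mathcal M$ is the zero set of a non-negative function as in (a).*

*(c) If $A^+$ is compact, $A^-$ is closed, and they are disjoint, some $[0,1]$-valued cylindrical function equals $1$ on $A^+$ and $0$ on $A^-$.*

*Proof.* For $f\in C_c^\infty$, the function $\Phi(s,z)=sf(z/s)$ is Lipschitz on $\mathbb R_+\times\mathbb R$, and $\langle f,m\rangle=\langle\Phi(|m|,\cdot),T_{|m|}\#\bar m\rangle$. Thus cylindrical functions are Lipschitz. For (a), make the Lipschitz constant of $a_n\chi_n$ and its derivatives of orders $0,\dots,n$ smaller than $2^{-n}$.

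The sets $\{\chi>0\}$, with $\chi\ge0$ cylindrical, form a base of the separable metrizable space $[0,T]\times\mathcal M$. Each open set is a countable union of them, which gives (b). For (c), cover $A^+$ by finitely many such sets that avoid $A^-$, add the functions, and compose with a smooth cutoff. ∎

In the next two proofs we use
$$h(x)=\tfrac92+\tfrac12\tanh x\in(4,5),\qquad0<\tau<\min\{1,T/2\},\qquad r=\tau^{1/4}.$$
We write $\omega(\tau)$ for quantities that depend only on $T,\tau$ and vanish as $\tau\to0$. The parameter $\tau$ is fixed while $N\to\infty$.

### 3.2 Proof of Theorem 2.5

Each of $k_N$ *leaders* is assigned a group of *recorders*. If the leader is poor during $[\tau,2\tau]$, her recorders are held, which lowers their second moment. That moment then decides whether the leader is held.

**Step 1: The drift.** Let $d^{j,N}=\frac1N\sum_lG(u^j,u^l)$ and $d(u)=\int_IG(u,v)dv$. Then $\max_j|d^{j,N}-d(u^j)|\to0$. Since $d$ is strictly increasing, we can choose $u_0$ such that $d_0:=d(u_0)$ differs from all the $d^{j,N}$.

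Put $n=\lfloor\sqrt{N/k_N}\rfloor$, so that $n\to\infty$ and $k_N(n+1)=o(N)$. For large $N$, call *special* the $k_N(n+1)$ agents whose labels are closest to $u_0$. Their masses $d^{j,N}$ tend to $d_0$ uniformly. Split them into $k_N$ groups, each with a leader $i$ and a set $S_i$ of $n$ recorders. Define closed subsets of $[0,T]\times\mathcal D_N$ by
$$\mathcal R^j_N=\{\tau\le t\le2\tau,\ x^i\le-r\}\quad(j\in S_i),\qquad\mathcal R^i_N=\Big\{t\ge2\tau,\ \frac1n\sum_{j\in S_i}(x^j)^2\le t-\frac{3\tau}8\Big\}.$$
Let
$$A=\{(t,m):|m|=d_0\}\cup\bigcup_N\bigcup_{j\text{ special}}\mathcal R^j_N[j].$$
This set is closed, since each piece is closed and any limit along $N\to\infty$ has mass $d_0$. Let $D\ge0$ have zero set $A$, as in Lemma 3.5(b).

Put $\varphi(s)=s^2/(1+s^2)$ and $\varphi_0=\int_I\varphi(d(u)-d_0)du>0$. Choose $0\le\lambda\in C_c^\infty(0,\tau)$ with $\varphi_0\int\lambda=2r$, and define
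$$b(t,x,m)=-\big[D(t,m)+\lambda(t)\varphi(|m|-d_0)\big]h(x).$$

**Step 2: The assumptions.** This drift is smooth and Lipschitz. Only countably many masses occur in $A$, while $u\mapsto|[G\mu](u)|$ is strictly increasing for every $\mu$. Hence $b(t,\cdot,[G\mu](u))$ is strictly decreasing for all but countably many $u$. This proves (A).

Since $b\le0$, we have $c=0$ and $B=b$. In (2.2) the drift is negative for almost every label, so the equation reads $dX_t=b(t,X_t,[G\mu_t](U))dt+dW_t$. For two processes with the same label $U$,
$$\mathcal{WOP}_2^2([G\mu_t](u),[G\mu'_t](u))\le\mathbb E|X_t-X'_t|^2.$$
Existence and uniqueness follow by Picard iteration.

**Step 3: The finite system.** Nobody is held before $\tau$. If $\mathbf X_t\in\mathcal D_N$, Lemma 3.4(b) shows that $\pi^j_t=1$ exactly when $j$ is special and $(t,\mathbf X_t)\in\mathcal R^j_N$. By Lemma 3.4(a), the remaining times have vanishing total length.

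The function $D$ is Lipschitz in total variation and vanishes at $(t,d_0\bar m)$. Therefore $|b^j_t|\le C|d^{j,N}-d_0|\to0$ for special agents. By (2.3) and Itô's formula,
$$X^i_t=\int_0^t(1-\pi^i_s/2)dW^i_s+o(1),\tag{3.2}$$
$$\frac1n\sum_{j\in S_i}(X^j_t)^2=t-\frac34\int_\tau^{2\tau}\mathbf 1_{\{X^i_s\le-r\}}ds+o(1),\qquad t\ge2\tau.\tag{3.3}$$
Indeed, $(\Sigma^{jl})$ has operator norm at most $2$, so the martingale term in (3.3) has variance $O(1/n)$. The supremum in $t$ of each error tends to zero in probability, with bounds that do not depend on the group.

A leader is not held before $2\tau$, apart from the exceptional times. Thus $X^i=W^i+o(1)$ on $[0,2\tau]$. Consider the events
$$E_+=\Big\{\sup_{[\tau,2\tau]}W^i\le-3r/2\Big\},\qquad E_-=\Big\{\inf_{[\tau,2\tau]}W^i\ge-r/2\Big\}.$$
Outside an event of vanishing probability, the integral in (3.3) equals $\tau$ on $E_+$ and $0$ on $E_-$. At the non-exceptional times in $[2\tau,T]$, the leader is then held on $E_+$ and not held on $E_-$. A continuous martingale is small in probability on events where its bracket is small. So (3.2) gives
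$$X^i_T=W^i_{2\tau}+\tfrac12(W^i_T-W^i_{2\tau})+o(1)\ \text{ on }E_+,\qquad X^i_T=W^i_T+o(1)\ \text{ on }E_-.\tag{3.4}$$

**Step 4: The deviation.** Let $\bar b_t=\frac1N\sum_jb^j_t$. On $[0,\tau)$ we have $\bar b_t<0$, and $|\bar b_t|\ge\varphi_0\lambda(t)$ for large $N$. Let leader $i$ use $\beta^j_t=\varphi_0\lambda(t)/|\bar b_t|$ for all $j$ before $\tau$, and follow $\Pi$ afterwards. By Lemma 3.2,
$$W^i_t=\widehat W_t-2r+O(1/N)\qquad\text{for }t\ge\tau.$$
Since $\sqrt\tau/r\to0$, both $\mathbb P(E_-)$ and $\mathbb Q(E_+)$ are at least $1-\omega(\tau)$ for large $N$.

Under either measure, the accumulated drift of $X^i$ is at most $2r+o(1)$ in absolute value. Its second moment is thus asymptotically bounded independently of $\tau$. From (3.4),
$$\mathbb E|X^i_T-W^i_T|+\mathbb E^{\mathbb Q}|X^i_T-\widehat W_T/2|\le\omega(\tau)+o(1).$$
Lemma 3.2 now yields $\epsilon^{i,N}\ge\Delta-\|g'\|_\infty\omega(\tau)-o(1)$, uniformly over the leaders. A small $\tau$ completes the proof. ∎

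### 3.3 Proof of Theorem 2.6

At time $\tau$, a lottery among even-numbered agents designates one odd-numbered agent. The sign of her value starts the economy on one of two self-sustaining branches.

**Step 1: Two reference flows.** Let $\lambda_0$ be smooth, positive on $[0,\tau)$ and zero afterwards, with $\int_0^\tau\lambda_0=r$. On $[0,\tau]$ we take $b=-\lambda_0(t)h(x)$. Nobody is held before $\tau$, so the $X^j$ are i.i.d. on $[0,\tau]$, and
$$X^j_0+W^j_\tau-5r\le X^j_\tau\le X^j_0+W^j_\tau-4r.\tag{3.5}$$
By Girsanov's theorem, the law $\gamma$ of $X^j_\tau$ is equivalent to Lebesgue measure.

Put $s_+=\frac12$ and $s_-=1$. For $t\ge\tau$, let $Y^{j,\pm}_t=X^j_\tau+s_\pm(W^j_t-W^j_\tau)$, with law $\gamma^\pm_t$. We need three facts.

(a) There is $\kappa>0$ with $\mathcal W_1(\gamma^+_t,\gamma^-_t)\ge4\kappa(t-\tau)$. Indeed, $\sqrt{1+x^2}$ is $1$-Lipschitz, and its integral against $\gamma*\mathcal N(0,s)$ has a derivative in $s$ that is bounded away from zero on $[0,T]$.

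(b) For each $N$ there is $\kappa_N>0$ such that every $\gamma^\pm_t$ is at $\mathcal W_1$-distance at least $\kappa_N$ from all probabilities with $N$ atoms. To see this, choose $s>0$ such that each interval of length $2s$ has $\gamma$-mass at most $1/(2N)$. Convolution preserves this bound, so $\kappa_N=s/2$ works.

(c) There are $\varepsilon_N\to0$, with $\varepsilon_N\ge N^{-1/4}$, such that with probability tending to one,
$$\sup_{t\ge\tau}\max_i\mathcal W_1\big(\overline{m^{i,N}(\mathbf Y^\pm_t)},\gamma^\pm_t\big)\le\varepsilon_N/2.$$
This follows from Lemma 3.1 and the law of large numbers in $\mathcal W_2$ for $\frac1N\sum_j\delta_{(u^j,Y^{j,\pm})}$ on path space.

Set $\tau_N=\tau+2\varepsilon_N/\kappa$. Choose a continuous non-decreasing $\varrho$ on $[\tau,T]$, positive for $t>\tau$, such that
$$\varrho(t)\le\min\{r,\kappa(t-\tau)\},\qquad\varrho(\tau_N\wedge T)<\kappa_N\quad\text{for all }N.$$
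This is possible because only finitely many $\tau_N$ exceed any given $t>\tau$. By (a),
$$2(\varrho(t)+\varepsilon_N)<\mathcal W_1(\gamma^+_t,\gamma^-_t)\qquad\text{for }t\ge\tau_N.\tag{3.6}$$

**Step 2: The drift.** For $N\ge2$, choose integers $1\le n_N\le N/2$ with $n_N\to\infty$ and $n_N\varepsilon_N\to0$. Define
$$\mathsf V^\pm_N=\bigcup_{j\le n_N}\Big\{\mathbf x:\ \pm x^{2j-1}\le-\tfrac1N,\quad w_je^{x^{2j}}\ge(1+\tfrac1N)w_le^{x^{2l}}\ \text{ for all }l\le n_N,\ l\ne j\Big\}.$$
These sets are closed. They are disjoint because, as $w_1>0$, at most one $j$ satisfies the second condition.

Let $\mathcal R^\pm_N$ consist of the $(t,\mathbf x)\in[\tau,T]\times\mathcal D_N$ such that
$$\max_i\mathcal W_1\big(\overline{m^{i,N}(\mathbf x)},\gamma^\pm_t\big)\le\varrho(t)+\varepsilon_N,\tag{3.7}$$
and either $t\ge\tau_N$ or $\mathbf x\in\mathsf V^\pm_N$. These two closed sets are disjoint by (3.6). Put
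$$A^\pm_\infty=\{(t,m):t\ge\tau,\ \min G\le|m|\le1,\ \mathcal W_1(\bar m,\gamma^\pm_t)\le\varrho(t)\},\qquad A^\pm=A^\pm_\infty\cup\bigcup_{N,i}\mathcal R^\pm_N[i].$$
Since $\mathcal W_1$ is weakly lower semicontinuous, $A^\pm_\infty$ is closed and contains all limits along $N\to\infty$. Thus $A^\pm$ is closed. It is compact because masses and first moments are bounded.

The sets $A^+$ and $A^-$ do not meet at any time $t>\tau$:

- $A^+_\infty$ and $A^-_\infty$ are separated by (a).
- $\mathcal R^+_N[i]$ and $\mathcal R^-_{N'}[i']$ are disjoint by Lemma 3.4(b).
- $A^\pm_\infty$ avoids $\mathcal R^\mp_N[i]$, by (3.6) when $t\ge\tau_N$ and by (b) when $t<\tau_N$.

Take smooth $\chi_l\ge0$ with compact supports in $(\tau,T]$, whose positivity sets cover $(\tau,T]$. By Lemma 3.5(c), there are cylindrical $\Theta_l\in[0,1]$ that equal $1$ on $A^+$ and $0$ on $A^-$ for $t\in\operatorname{supp}\chi_l$. Define
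$$b(t,x,m)=-\lambda_0(t)h(x)+\sum_la_l\chi_l(t)\big(9\Theta_l(t,m)-h(x)\big),\qquad\lambda=\lambda_0+\sum_la_l\chi_l.$$
Choose the $a_l>0$ so small that $b$ is smooth and Lipschitz, and $5T\lambda\le\varrho$ on $[\tau,T]$.

Then $\partial_xb=-\lambda h'<0$ for $t\ne\tau$, so (B) holds. For $t>\tau$,
$$b=\lambda(9-h)>0\ \text{ on }A^+,\qquad b=-\lambda h<0\ \text{ on }A^-.\tag{3.8}$$
Also $|b|\le5\lambda$, hence $c\le5\lambda$ and $|B|\le5\lambda$. In particular, $\int_\tau^t|B^j_s|ds\le\varrho(t)$.

**Step 3: The economy follows the designated agent.** Let $J$ maximize the score $w_je^{X^{2j}_\tau}$ over $j\le n_N$. Set $\xi=\xi_N=+$ if $X^{2J-1}_\tau<0$, and $\xi=-$ otherwise. By independence, $\mathbb P(\xi=+)=\gamma((-\infty,0))\in(0,1)$.

We first claim that $\mathbf X_t\in\mathsf V^\xi_N$ on all of $[\tau,\tau_N]$ with probability tending to one. By (3.5), $\mathbb P(e^{X^j_\tau}>y)\le C/y$. For an infinite i.i.d. sequence of law $\gamma$, the scores therefore tend to zero, by the Borel–Cantelli lemma. Almost surely, one score exceeds the supremum of the others, and the associated odd coordinate is non-zero. Since $n_N\varepsilon_N\to0$, Doob's inequality and a union bound give
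$$\max_{j\le2n_N}\sup_{[\tau,\tau_N]}|X^j_t-X^j_\tau|\to0\quad\text{in probability}.$$
The claim follows.

Let $\varsigma$ be the first time $t\ge\tau$ at which one of the following occurs, with $\varsigma=\infty$ if neither does:

- the left side of (3.7), for $\mathbf X_t$ and the sign $\xi$, is at least its right side;
- $t\le\tau_N$ and $\mathbf X_t\notin\mathsf V^\xi_N$.

For $\tau<t<\varsigma$ with $\mathbf X_t\in\mathcal D_N$, all neighborhood measures lie in $A^\xi$. By (3.8), everybody is then held if $\xi=+$, and nobody is held if $\xi=-$. Lemma 3.4(a) and (2.3) give
$$X^j_t=Y^{j,\xi}_t+\int_\tau^tB^j_sds+e^j_t,\qquad\mathbb E\sup_{\tau\le t\le\varsigma\wedge T}|e^j_t|^2\le C/N.\tag{3.9}$$
By (c), with probability tending to one the left side of (3.7) is bounded on $[\tau,\varsigma\wedge T]$ by
$$\frac{\varepsilon_N}2+\varrho(t)+\frac1{N\min G}\sum_j|e^j_t|<\varrho(t)+\varepsilon_N.$$
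Together with the claim, this proves $\mathbb P(\varsigma\le T)\to0$.

**Step 4: Proof of (i).** Let $\overline X^{j,\pm}$ equal $X^j$ on $[0,\tau]$ and afterwards solve the Lipschitz equations
$$d\overline X^{j,-}=-\lambda h(\overline X^{j,-})dt+dW^j,$$
$$d\overline X^{j,+}=\tfrac\lambda2\big(18-h(\overline X^{j,+})-\mathbb E[h(\overline X^{j,+})]\big)dt+\tfrac12dW^j.$$
For each sign these processes are i.i.d. Put $\nu^\pm_t=du\otimes\mathcal L(\overline X^{1,\pm}_t)$.

Since $|\overline X^{j,\pm}_t-Y^{j,\pm}_t|\le\varrho(t)$, we have $(t,[G\nu^\pm_t](u))\in A^\pm_\infty$. When all values of $b$ are positive, $c$ is their mean. When all are negative, $c=0$. By (3.8), the $\nu^\pm$ are therefore distinct solution flows of (2.2), with the stated holdings.

Before $\varsigma$, and when $\mathbf X_t\in\mathcal D_N$, the drift of $X^j$ is that of the equation with sign $\xi$, with the expectation replaced by the empirical mean. As in Sznitman's coupling [13], Gronwall's lemma and the variance bound for i.i.d. averages give
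$$\max_j\mathbb E\sup_{t\le\varsigma\wedge T}|X^j_t-\overline X^{j,\xi}_t|^2\le C/N.$$
The law of large numbers for both signs yields $\mathbf d(\mu^N,\nu^\xi)\to0$ in probability. If $w_1=1$, then $J=1$.

**Step 5: Proof of (ii).** Fix $j$ with $w_j>0$, let $i=2j-1$, and take $N$ with $n_N\ge j$. Let $E=E'\cap E''$, where
$$E'=\{6r\le X^i_0\le7r\},\qquad E''=\{w_je^{X^{2j}_0-1}\ge w_le^{X^{2l}_0}\text{ for all }l\le n_N,\ l\ne j\}.$$
These are independent $\mathcal F_0$-measurable events. The formula for competing exponential clocks gives
$$\mathbb P(E'')=\frac{w_j/e}{w_j/e+\sum_{l\le n_N,\,l\ne j}w_l}\ge\frac{w_j}e.$$
Let agent $i$ use $\beta\equiv1$ on $E\times[0,\tau)$, and follow $\Pi$ elsewhere. Then $Z_T=1$ outside $E$.

Define $E'''\subset E''$ by replacing each $X^{2l}_0$, $l\neq j$, with $X^{2l}_0+|W^{2l}_\tau|$. Conditioning on the Brownian motions and using Jensen's inequality, we get $\mathbb P(E''')\ge\mathbb P(E'')/\mathbb E[e^{|W_\tau|}]$. On $E'''\cap\{W^{2j}_\tau>5r-1\}$ we have $J=j$, by (3.5). Thus $\mathbb P(J=j\mid E)\ge1-\omega(\tau)$. The same holds under $\mathbb Q$, which preserves the joint law of the initial states and the even-numbered noises.

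On $E$, Lemma 3.2 gives $\psi_t\le-4\lambda_0(t)+O(1/N)$ before $\tau$. By (3.5),
$$r+W^i_\tau\le X^i_\tau\le-r+\widehat W_\tau+O(1/N).$$
Hence $\mathbb P(\xi=-\mid E)$ and $\mathbb Q(\xi=+\mid E)$ are at least $1-\omega(\tau)$ for large $N$.

On $E$, the initial value and accumulated drift of $X^i$ are $O(r)+o(1)$ under either measure. Also, $\mathbb P(E)$ is bounded below in $N$. So (3.9) gives
$$\mathbb E\big[|X^i_T-W^i_T|\,\big|\,E\big]+\mathbb E^{\mathbb Q}\big[|X^i_T-\widehat W_T/2|\,\big|\,E\big]\le\omega(\tau)+o(1).$$
Choose $\tau$, depending only on $g$ and $T$, with $\|g'\|_\infty\omega(\tau)\le\Delta/2$. By Lemma 3.2, (ii) holds with $c_0=\mathbb P(E')\Delta/(2e)$. ∎

## 4 Proof of Theorem 2.7

By Lemma 3.2, it suffices to bound $\mathbb E[(Z_T-1)g(X^i_T)]$ uniformly in $\beta$. The drifts are bounded under $\mathbb P$ and $\mathbb Q$, so replacing $g(x)$ by $g(x)+sx$ changes this quantity by $O(s)$. We may therefore assume $g'\ge g_0>0$ in all parts of the theorem.

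In this section, $C$ depends only on the quantities listed in part (iii). Fix $\eta\in(0,1)$, and choose $\rho$ such that $\mathbb P(\sup_t|X^i_t|\ge\rho)\le\eta$ for all $i,N$. Terms $o(1)$ may depend on $\eta$, but are uniform in $i$ and $\beta$.

### 4.1 Test functions and entropy

Call a label and a flow $(u,\nu)$ *regular* if $b(t,x,[G\nu_t](u))+c(t,\nu_t)\ne0$ for a.e. $(t,x)$. Under (B), every pair is regular. Under (A), Fubini's theorem shows that for each $\nu$ almost every $u$ gives a regular pair.

**Lemma 4.1.** *Let $(u,\nu)$ be regular. There are $V\in C^{1,2}([0,T]\times\mathbb R)$, $\delta>0$, and $F\ge0$ with $\|F\|_{L^2}\le\eta$, such that for $|x|\le\rho$,*
$$|V(T,x)-g(x)|\le\eta,\qquad|V(t,x)-g(x)|\le C,\qquad C^{-1}\le\partial_xV(t,x)\le C.$$
*Moreover, if $|x|\le\rho$, $|u'-u|<\delta$ and $\mathcal W_2(\mu,\nu_t)<\delta$, then*
$$\big|\partial_tV+B(t,u',x,\mu)\partial_xV+\tfrac12\Sigma^2(t,u',x,\mu)\partial_{xx}V\big|\le F(t,x).$$

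*Proof.* Choose a smooth $f$ with $g_0\le f'\le\|g'\|_\infty$, with $f'-g_0$ compactly supported, and with $|f-g|\le\eta$ on $[-\rho,\rho]$. Put $\mathsf a=\Sigma^2(t,u,x,\nu_t)$. Let $\mathsf b$ be $B(t,u,x,\nu_t)$ multiplied by a compactly supported, $1$-Lipschitz cutoff equal to $1$ on $[-\rho,\rho]$. Then $|\mathsf b|+|\partial_x\mathsf b|\le C$.

Mollify in $(t,x)$ to obtain $\mathsf a_n,\mathsf b_n$, with the same bounds and converging a.e. Solve
$$\partial_tV^n+\mathsf b_n\partial_xV^n+\tfrac12\mathsf a_n\partial_{xx}V^n=0,\qquad V^n(T)=f.$$
The Feynman–Kac formula gives $|V^n-f|\le C$. The equation for $\partial_xV^n$ has zeroth-order coefficient $\partial_x\mathsf b_n$. The maximum principle therefore gives $C^{-1}\le\partial_xV^n\le C$.

The function $v^n=\partial_xV^n-g_0$ solves
$$\partial_tv^n+\partial_x\big(\mathsf b_n(v^n+g_0)+\tfrac12\mathsf a_n\partial_xv^n\big)=0,\qquad v^n(T)=f'-g_0.$$
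Let $v\in L^2(0,T;H^1(\mathbb R))$ be the variational solution with coefficients $\mathsf a,\mathsf b$. The energy inequality and dominated convergence yield
$$\|v^n-v\|_{L^2H^1}\le C\big\|(\mathsf b_n-\mathsf b)(v+g_0)+\tfrac12(\mathsf a_n-\mathsf a)\partial_xv\big\|_{L^2}\to0.$$
Consequently,
$$F_n:=\partial_tV^n+\mathsf b\,\partial_xV^n+\tfrac12\mathsf a\,\partial_{xx}V^n=(\mathsf b-\mathsf b_n)(v^n+g_0)+\tfrac12(\mathsf a-\mathsf a_n)\partial_xv^n$$
tends to zero in $L^2$. Take $V=V^n$ with $\|F_n\|_{L^2}\le\eta/2$.

Fix $s>0$. By Lemma 3.1 and compactness, for small $\delta$ the passage from $(u,\nu_t)$ to $(u',\mu)$ changes $b+c$ and $\sigma$ by less than $s$, uniformly in $t$ and $|x|\le\rho$. The value of $\pi$ can then change only where $|b+c|\le s$. We may take
$$F=\big(|F_n|+C_V(s+\mathbf 1_{\{|b+c|\le s\}})\big)\mathbf 1_{\{|x|\le\rho\}},$$
where $b+c$ is evaluated at $(u,\nu_t)$ and $C_V$ does not depend on $s$. By regularity, $\|F\|_{L^2}\le\eta$ for small $s$. ∎

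Let $R$ be an $\mathcal F_T$-measurable variable with finitely many values, and let $\operatorname{Ent}(R)$ be its Shannon entropy. For each value $\ell$ of positive probability, define
$$\mathbb P_\ell=\mathbb P(\cdot\mid R=\ell),\qquad p^\ell_t=\mathbb P(R=\ell\mid\mathcal F_t),\qquad d\langle p^\ell,W^j\rangle_t=\zeta^{\ell,j}_tdt.$$
Then $\sum_\ell\zeta^{\ell,j}=0$, and $\zeta^{\ell,j}=0$ a.e. on $\{p^\ell=0\}$. With the convention $0/0=0$, put
$$z^j_t=\sum_\ell|\zeta^{\ell,j}_t|,\qquad H_j=\sum_\ell\mathbb E\int_0^T\frac{|\zeta^{\ell,j}_t|^2}{p^\ell_t}dt.$$
By the Cauchy–Schwarz inequality, $\mathbb E\int_0^T(z^j_t)^2dt\le H_j$. The following fact is classical; compare [2].

**Lemma 4.2.** *Under $\mathbb P_\ell$, the process $\mathbf W-\int_0^\cdot\zeta^\ell_t/p^\ell_t\,dt$ is a Brownian motion. Moreover, $\sum_jH_j\le2\operatorname{Ent}(R)$.*

*Proof.* The first assertion is Girsanov's theorem for an absolutely continuous change of measure. Let $\alpha=\zeta^\ell/p^\ell$ and $\alpha^n=\alpha\mathbf 1_{\{|\alpha|\le n\}}$. Let $\mathcal E$ be the stochastic exponential of $\int\alpha^n\cdot d\mathbf W$ at time $T$. Then
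$$\tfrac12\mathbb E_\ell\int_0^T|\alpha^n_t|^2dt=\mathbb E_\ell[\log\mathcal E]\le\log\mathbb E_\ell[\mathcal E]\le-\log\mathbb P(R=\ell).$$
Let $n\to\infty$, multiply by $\mathbb P(R=\ell)$, and sum over $\ell$. ∎

### 4.2 Estimate of the individual gains

**Step 1: A finite description of the population.** The initial values and the $\frac14$-Hölder seminorms of the $X^i$ have uniformly bounded $p$-th moments. By Markov's inequality and the Arzelà–Ascoli theorem, there is a compact set $\mathcal K$ of flows with $\mathbb P(\mu^N\notin\mathcal K)\le\eta$ for all $N$. In part (iii), take instead $\mathcal K=\{\nu^1,\dots,\nu^M\}$.

For each $\nu\in\mathcal K$, choose a compact set of regular labels of measure at least $1-\eta$. Under (B), choose all of $I$. Cover this set by finitely many intervals $(u-\delta,u+\delta)$ from Lemma 4.1. Let $O_\nu$ be their union and $\delta_\nu$ their smallest radius.

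Next cover $\mathcal K$ by finitely many open balls with centers $\nu^\ell\in\mathcal K$ and radii $\delta_{\nu^\ell}$, for $1\le\ell\le M_\eta$. Let $R$ be the index of the first ball containing $\mu^N$, with $R=0$ if there is none. Since $\operatorname{Ent}(R)\le\log(M_\eta+1)$, Lemma 4.2 gives $\frac1N\sum_jH_j=o(1)$.

Fix an agent $i$. Call $\ell$ *good* if $\ell\ge1$ and $u^i\in O_{\nu^\ell}$, and let $V_\ell,F_\ell$ be the functions attached to an interval containing $u^i$. For every other $\ell$, let $V_\ell$ be the mollification of $g$ at scale $1$. Put $q_i=\mathbb P(R\text{ is not good})$. We shall prove
$$\epsilon^{i,N}\le C(H_i+q_i+\eta)+o(1).\tag{4.1}$$

**Step 2: Localization.** Fix a deviation and write $X=X^i$. For a constant $K>e$ chosen below, let
$$\varsigma=\inf\{t:Z_t\ge K\text{ or }|X_t|\ge\rho\}\wedge T,\qquad\mathsf D=\mathbb E\int_0^\varsigma Z_t\psi_t^2dt.$$
We have
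$$\mathsf D/2=\mathbb E[Z_\varsigma\log Z_\varsigma-Z_\varsigma+1]\ge K(\log K-1)\mathbb P(Z_\varsigma=K).$$
Since $Z_\varsigma\le K$, it follows that
$$(\mathbb P+\mathbb Q)(\varsigma<T)\le\frac{\mathsf D}{\log K-1}+2K\eta.$$

Put $Y_t=\sum_\ell p^\ell_tV_\ell(t,X_t)$. Under both measures, $g(X_T)-g(X_\varsigma)$ has conditional expectation bounded by $C$ given $\mathcal F_\varsigma$. To replace $g(X_\varsigma)$ by $Y_\varsigma$, we use the following:

- On $\{\varsigma=0\}$ we have $Z_\varsigma=1$.
- On $\{0<\varsigma<T\}$ we have $|Y_\varsigma-g(X_\varsigma)|\le C$.
- On $\{\varsigma=T\}$ we have $|Y_T-g(X_T)|\le\eta+C\mathbf 1_{\{R\text{ is not good}\}}$.

Therefore
$$\mathbb E[(Z_T-1)g(X_T)]\le\mathbb E[(Z_\varsigma-1)Y_\varsigma]+\frac{C\mathsf D}{\log K-1}+CK(\eta+q_i),\tag{4.2}$$
where $C$ does not depend on $K$.

**Step 3: Verification.** By Itô's formula, $Y$ has drift $\mathsf r_t+y_t$, and $d\langle Y,W^i\rangle_t=\vartheta_tdt$, where
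$$\mathsf r=\sum_\ell p^\ell\Big(\partial_tV_\ell+B^i\partial_xV_\ell+\tfrac12\sum_j(\Sigma^{ij})^2\partial_{xx}V_\ell\Big),\qquad y=\sum_{\ell,j}\partial_xV_\ell\,\Sigma^{ij}\zeta^{\ell,j},$$
$$\vartheta=\Sigma^{ii}\sum_\ell p^\ell\partial_xV_\ell+\sum_\ell(V_\ell-g)\zeta^{\ell,i}.$$
The last formula uses $\sum_\ell\zeta^{\ell,i}=0$. Integration by parts gives
$$\mathbb E[(Z_\varsigma-1)Y_\varsigma]=\mathbb E\int_0^\varsigma\big(Z_t\psi_t\vartheta_t+(Z_t-1)y_t+(Z_t-1)\mathsf r_t\big)dt.$$
We estimate the three terms in order.

The first term of $\vartheta$ lies in $[C^{-1},C]$, and the second is bounded by $Cz^i$. Since $-C\le\psi\le C/N$, there is $c_1>0$, with the same dependence as $C$, such that
$$\psi\vartheta\le-4c_1\psi^2+C|\psi|z^i+C/N\le-2c_1\psi^2+C(z^i)^2+C/N.$$
Hence
$$\mathbb E\int_0^\varsigma Z_t\psi_t\vartheta_tdt\le-2c_1\mathsf D+CKH_i+o(1).\tag{4.3}$$

By (2.3), $|y|\le C(z^i+\frac1N\sum_jz^j)$, so $\mathbb E\int_0^\varsigma y_t^2dt\le CH_i+o(1)$. Itô's isometry gives $\mathbb E(Z_{t\wedge\varsigma}-1)^2\le K\mathsf D$. By Young's inequality,
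$$\mathbb E\int_0^\varsigma(Z_t-1)y_tdt\le c_1\mathsf D+CKH_i+o(1).\tag{4.4}$$

For good $\ell$, we have $\mathcal W_2(\mu^N_t,\nu^\ell_t)<\delta_{\nu^\ell}$ almost surely on $\{p^\ell_t>0\}$. Also $\sum_j(\Sigma^{ij}_t)^2=\Sigma^2(t,u^i,X_t,\mu^N_t)+O(1/N)$. Only finitely many test functions are in use, so Lemma 4.1 gives
$$\mathbb E\int_0^\varsigma|\mathsf r_t|dt\le\sum_{\ell\text{ good}}\mathbb P(R=\ell)\,\mathbb E_\ell\int_0^TF_\ell(t,X_t)dt+Cq_i+o(1).$$
Under $\mathbb P_\ell$, the drift of $X$ is $B^i+\sum_j\Sigma^{ij}\zeta^{\ell,j}/p^\ell$. By Lemma 3.3, the sum above is at most
$$C\eta\Big(1+\mathbb E\int_0^T\Big(z^i_t+\frac1N\sum_jz^j_t\Big)dt\Big)\le C(\eta+H_i)+o(1).$$
Since $|Z_t-1|\le K$ before $\varsigma$,
$$\mathbb E\int_0^\varsigma(Z_t-1)\mathsf r_tdt\le CK(\eta+H_i+q_i)+o(1).\tag{4.5}$$

Choose $K$ such that $C/(\log K-1)\le c_1$ in (4.2). The terms containing $\mathsf D$ in (4.2)–(4.5) then have a non-positive sum. This proves (4.1).

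**Step 4: Conclusion.** For (i), each $O_{\nu^\ell}$ is a finite union of intervals that covers measure at least $1-\eta$ of $I$. Thus $\limsup_N\frac1N\sum_iq_i\le2\eta$. Average (4.1) over $i$, let $N\to\infty$, and then let $\eta\to0$.

For (ii), we have $q_i=\mathbb P(R=0)\le\eta$. Choose $\eta$ with $2C\eta\le\delta/3$. For large $N$, (4.1) shows that $\epsilon^{i,N}>\delta$ implies $H_i>\delta/(3C)$. By Lemma 4.2, there are at most $6C\delta^{-1}\log(M_\eta+1)$ such agents.

For (iii), we have $M_\eta\le M$ and $q_i=\mathbb P(R=0)\to0$. Hence $\limsup_N\operatorname{Ent}(R)\le\log M$. Summing (4.1) over $S$ gives
$$\limsup_{N\to\infty}\max_{|S|\le k}\sum_{i\in S}\epsilon^{i,N}\le2C\log M+Ck\eta.$$
Letting $\eta\to0$ proves the stated bound. The case $M=k=1$ gives $\max_i\epsilon^{i,N}\to0$. ∎

## References

[1] N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *J. Econom. Theory* 92 (2000), 318–342.

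[2] J. Amendinger, P. Imkeller and M. Schweizer. Additional logarithmic utility of an insider. *Stochastic Process. Appl.* 75 (1998), 263–286.

[3] D. Cui, S. Deng and Y. Xiang. Graphon mean field game of mutual holding. arXiv:2606.28254, 2026.

[4] M. F. Djete, G. Guo and N. Touzi. Mean field game of mutual holding with defaultable agents, and systemic risk. arXiv:2303.07996, 2023.

[5] M. F. Djete and N. Touzi. Mean field game of mutual holding. *Ann. Appl. Probab.* 34 (2024). arXiv:2104.03884.

[6] M. F. Djete and N. Touzi. On approximate Nash equilibria in mean field games. arXiv:2601.20910, 2026.

[7] D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? *J. Econom. Theory* 79 (1998), 46–71.

[8] N. V. Krylov. On time inhomogeneous stochastic Itô equations with drift in $L_{d+1}$. *Ukrainian Math. J.* 72 (2021). arXiv:2005.08831.

[9] D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. *Ann. Appl. Probab.* 30 (2020). arXiv:1808.02745.

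[10] D. Lacker and A. Soret. A label-state formulation of stochastic graphon games and approximate equilibria on large networks. *Math. Oper. Res.* 48 (2023). arXiv:2204.09642.

[11] M. Nutz and Y. Zhang. Mean field contest with singularity. arXiv:2103.04219, 2021.

[12] J. Nykänen. Mean field stochastic differential equations with a discontinuous diffusion coefficient. arXiv:2206.11538, 2022.

[13] A.-S. Sznitman. Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour XIX*, Lecture Notes in Math. 1464, Springer, 1991.
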